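\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bbX}{\mathbb X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title{The Critical Temperature of\\ Sparse Bayesian Unsupervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is about the temperature $\lambda$ of the posterior of Ga\"iffas and Michel, which weights sparse Gaussian mixture fits by the power $\lambda$ of their held-out likelihood. Its guarantees require $\lambda<1$, while it is used with $\lambda\ge1$. For $n$ observations in dimension $d\gg n$, and for every fixed sparse mixture generating the data, we prove that the Hellinger risk jumps from $0$ to its maximal value at $\lambda=1+1/\ln(d/n)$. Just above this point, the posterior selects $d\exp\{-(1+o(1))/(\lambda-1)\}$ variables. If the number of clusters is known and only small supports are allowed, there is still a critical temperature. We compute it exactly. For an even split it is smaller than the golden ratio.
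\end{abstract}

\section{Introduction}

This paper is about the choice of a temperature for variable selection in model-based clustering. We observe i.i.d.\ vectors $X_1,\dots,X_n$ in $\R^d$, in which a few coordinates carry a cluster structure and the others are noise. Ga\"iffas and Michel \cite{GM} propose to fit, on one part of the sample, a Gaussian mixture model (GMM) for each number of clusters $K$ and each set of variables $S$. They then draw $(K,S)$ from a sparsity prior reweighted by the likelihood of the other part, raised to a power $\lambda$ which they call the temperature.

Their sparsity oracle inequality holds for $\lambda<1$, a restriction that they present as a matter of simplicity. Their implementation uses a grid of temperatures from $1$ to $100$. It is natural to ask how far above $1$ the temperature can actually go. One could expect a wide margin, since the model may be taken well specified, each fit is judged on data that it has not seen, and the prior already pays for the number of supports.

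Earlier results on this kind of question fall into two groups. The first gives sufficient conditions. By the arguments of Barron and Cover \cite{BC}, Walker \cite{Walker} and Zhang \cite{Zhang}, a posterior is reliable when the prior masses, raised to a suitable power smaller than one, have a moderate sum. These bounds hold for all families of densities, so nothing suggests that they are accurate for a particular one. Indeed, when the posterior concentrates, the temperature has little effect on prediction \cite{MFFK}. The second group gives counterexamples, which rely on a family built for the purpose, see \cite{BSW} and \cite[Section~4.4]{Zhang}, or on misspecification \cite{GvO}. For exponential weights in regression, Lecu\'e and Mendelson \cite{LM} and H{\o}gsgaard, Rebeschini and Wegel \cite{HRW} establish a transition in the worst case over dictionaries, with a gap between the constants on its two sides. As far as we know, none of this work locates the transition for a given family of maximum likelihood fits.

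Our contribution has two parts. First, we find the critical temperature of the procedure of \cite{GM} in high dimension. Write $\lambda=1+c/\ln(d/n)$. The procedure is consistent if $c<1$, and its output is asymptotically singular to the true density if $c>1$. In particular, no fixed $\lambda>1$ is admissible. This holds whatever the true sparse mixture, and also for pure noise. The main step is a lower bound showing that GMM fits attain the general summability bound, including its leading constant.

Second, we examine the obvious remedy, which is to forbid large supports, and we also reveal the true number of clusters $K^*$. For an even split, the critical temperature becomes
\[
\tfrac12\Big(1+\sqrt{5-4e^{-2/(K^*+1)}}\Big).
\]
Below it, the number of false variables has a negative binomial limit. Above it, the posterior takes essentially as many variables as it is allowed to.

\section{The procedure}

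The sample is split, independently of its values, into a learning sample $\bbX_1$ of size $n_1$ and an estimation sample $\bbX_2$ of size $n_2$. We recall the two ingredients of \cite{GM} in Sections~\ref{sec:gmm} and~\ref{sec:post}, and outline our argument in Section~\ref{sec:steps}.

\subsection{Constrained Gaussian mixtures}
\label{sec:gmm}

Let $\phi(\cdot\,|\mu,\sigma^2)$ be the $N(\mu,\sigma^2)$ density, and $\phi=\phi(\cdot\,|0,1)$. A configuration is a pair $\eta=(K,S)$ with $1\le K\le K_{\max}$ and $S\subset\{1,\dots,d\}$. It defines the model
\begin{equation}
\label{eq:model}
f_\theta(x)=\prod_{j\notin S}\phi(x_j)\ \sum_{l=1}^Kp_l\prod_{j\in S}\phi(x_j|\mu_{lj},\sigma_j^2),
\end{equation}
with free weights, means and variances. This is the shape with a common diagonal covariance, used in all the experiments of \cite{GM}. Let $\hat\theta(\eta)$ be any measurable maximizer of the likelihood of $\bbX_2$ in this model. We take $K_{\max}<n_2$, so that a maximizer exists almost surely.

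\subsection{The posterior on $K$ and $S$}
\label{sec:post}

The prior is $\pi(K,S)=\pi_{\rm clust}(K)\pi_{\rm supp}(S)$, where $\pi_{\rm clust}(K)\propto1/K!$ and, following \cite{RT},
\[
\pi_{\rm supp}(S)=C_d^{-1}e^{-|S|}\binom d{|S|}^{-1},\qquad C_d=\sum_{s=0}^de^{-s}\in[1,2].
\]
If $f^*$ is the true density, the posterior at temperature $\lambda$ can be written
\[
\hat\pi_\lambda(\eta)=\frac{\pi(\eta)e^{\lambda\ell(\eta)}}{Z_\lambda},\qquad
\ell(\eta)=\sum_{i:X_i\in\bbX_1}\ln\frac{f_{\hat\theta(\eta)}(X_i)}{f^*(X_i)},\qquad
Z_\lambda=\sum_\eta\pi(\eta)e^{\lambda\ell(\eta)}.
\]
The estimator of \cite{GM} is $f_{\hat\theta(\eta)}$ with $\eta\sim\hat\pi_\lambda$.

\subsection{Main steps}
\label{sec:steps}

The failure at large $\lambda$ has the following explanation.
\begin{enumerate}
\item On $s\gg n$ noise variables, the observations are close to the vertices of a regular simplex \cite{HMN}. All partitions of $\bbX_2$ into $K$ groups then fit almost equally well, and a slight bias in the choice of the variables makes the GMM isolate $K-1$ prescribed observations.
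\item There are many supports on which, in addition, about $2\ln(d/s)$ points of $\bbX_1$ look like draws from these isolated components.
\item For large $K$, their held-out likelihood ratio just compensates their rarity at $\lambda=1$. At $\lambda>1$, a gain of $(\lambda-1)\ln(d/s)$ per variable remains, against a prior cost of $1$.
\end{enumerate}

\section{Main results}

We write $\cK$ for the Kullback divergence and $\cH^2(f,g)=1-\int\sqrt{fg}\in[0,1]$. The risk is
\[
\cR_\lambda=\E_{\bbX_1\bbX_2}\E_{\eta\sim\hat\pi_\lambda}\cH^2(f^*,f_{\hat\theta(\eta)}).
\]
Limits are taken as $n\to\infty$, and w.h.p.\ means with probability tending to one. The posterior \emph{concentrates} on a set if the mass of this set tends to one in probability.

\medskip\noindent\textbf{Assumption (A).} We have $f^*(x)=f_0(x_{S^*})\prod_{j\notin S^*}\phi(x_j)$, where $s^*=|S^*|\ge0$ is fixed and $f_0$ is a fixed mixture of $K^*\ge1$ Gaussians with a common diagonal covariance. The representation is minimal: the weights are positive, the means are distinct, and no marginal of $f_0$ is $N(0,1)$. Moreover $n_1/n_2\to r\in(0,\infty)$ and $(\ln d)^2=o(n)$.

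\begin{Theorem}
\label{thm:main}
Assume {\rm(A)}, $d/n\to\infty$ and $K_{\max}\to\infty$. Let $\lambda=\lambda_n\ge1$ and $c_n=(\lambda-1)\ln(d/n)$.
\begin{enumerate}
\item If $\limsup c_n<1$, then $\cR_\lambda\to0$.
\item If $\liminf c_n>1$, then $\cR_\lambda\to1$. If in addition $\lambda\to1$, then for every $\eps>0$ the posterior concentrates on
\[
d\,e^{-(1+\eps)/(\lambda-1)}\le|S|\le d\,e^{1-1/(\lambda-1)}.
\]
\item If $\liminf\lambda>1$, then $\cR_\lambda\to1$, and there is $c>0$ such that the posterior concentrates on $|S|\ge cd$ and
\[
\cH^2\big(f^*,\E_{\eta\sim\hat\pi_\lambda}f_{\hat\theta(\eta)}\big)\ge c\quad\text{w.h.p.}
\]
This part remains true if $\pi_{\rm clust}$ is replaced by the Dirac mass at any fixed $K\ge2$.
\end{enumerate}
\end{Theorem}

All proofs are given in Section~\ref{sec:proofs}. By the last part, a fixed temperature above $1$ is not rescued by averaging the fits, nor by knowing $K^*\ge2$. The first part follows from an extension of the oracle inequality of \cite{GM}.

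\begin{Theorem}
\label{thm:oracle}
For any $f^*$, any $\lambda\ge1$ and any $\delta\in(0,1/2]$, conditionally on $\bbX_2$,
\begin{align*}
\E_{\bbX_1}\E_{\eta\sim\hat\pi_\lambda}\cH^2(f^*,f_{\hat\theta(\eta)})
\le{}&\frac1{2\delta}\inf_\eta\Big\{\cK(f^*,f_{\hat\theta(\eta)})+\frac{\ln(1/\pi(\eta))}{n_1}\Big\}\\
&+\frac1{2\delta n_1}\Big\{\ln\big(n(d+1)\big)+d\exp\Big(-\frac{1-\delta}{\lambda-1+\delta}\Big)\Big\}.
\end{align*}
\end{Theorem}

We claim no novelty for the method behind this bound. It is the summability argument of \cite[Theorem~3.1 and Corollary~3.3]{Zhang}, evaluated for the prior $\pi$, and it uses no property of GMMs. What is new is that GMM fits attain it. We state this in a form that does not involve the prior. Let
\[
\cM_\lambda(K,s)=\binom ds^{-1}\sum_{|S|=s}e^{\lambda\ell(K,S)}.
\]

\begin{Theorem}
\label{thm:shell}
Assume {\rm(A)}, and fix $\eps\in(0,1)$ and $K\ge2$. There are $\alpha,\beta>0$ such that, if $s/n\to\infty$ and $s\le\alpha d$, then w.h.p., for all $\lambda\ge1$,
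\[
(1-\eps)(\lambda-1)\ln\binom ds-\beta s\ \le\ \ln\cM_\lambda(K,s)\ \le\ (\lambda-1)\ln\binom ds+\lambda\ln n .
\]
If $K$ exceeds a constant depending only on $\eps$, one can take $\beta=\eps$.
\end{Theorem}

The upper bound holds for any family of densities indexed by $S$ and independent of $\bbX_1$. So, to first order, no such family can overfit the learning sample more than the GMM fits do.

The supports in Theorem~\ref{thm:shell} have more than $n$ elements. The next result describes what is gained by excluding large supports. Put
\[
m(\lambda)=\big(1-r\lambda(\lambda-1)\big)_+^{-(K^*+1)/2}\in(0,\infty],\qquad
\lambda^*=\frac12\bigg(1+\sqrt{1+\frac4r\big(1-e^{-2/(K^*+1)}\big)}\bigg),
\]
so that, for $\lambda>0$, we have $m(\lambda)<e$ exactly when $\lambda<\lambda^*$.

\begin{Theorem}
\label{thm:cap}
Assume {\rm(A)} with $K^*\ge2$. Condition the prior on $K=K^*$ and $|S|\le\bar s$, where $\bar s\to\infty$, $\bar s=o(d)$ and $\bar s\ln(nd)\le n^{1/20}$. Fix $\lambda>0$. Then the posterior concentrates on $S\supset S^*$, and the following holds.
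\begin{enumerate}
\item If $\lambda<\lambda^*$, then for every $u\ge0$, with $\rho=m(\lambda)/e$,
\[
\hat\pi_\lambda\big(|S\setminus S^*|=u\big)\longrightarrow\binom{s^*+u}u\rho^u(1-\rho)^{s^*+1}\quad\text{in probability.}
\]
Moreover $\max_{j\notin S^*}\hat\pi_\lambda(j\in S)\to0$ in probability.
\item If $\lambda>\lambda^*$ and $S\sim\hat\pi_\lambda$, then $\bar s-|S|$ is bounded in probability.
\end{enumerate}
\end{Theorem}

For $r=1$ and $K^*=2,3,4$, we get $\lambda^*\approx1.36$, $1.30$, $1.26$. The function $m$ is an exponential moment of the split chi-square law, which Strieder and Drton \cite{SD} obtained in fixed dimension as the limit of the split likelihood ratio of \cite{WRB}. We have not tried to optimize the exponent $1/20$.

\section{Consequences for the implementation}

\subsubsection*{The grid of temperatures}

The grid used in \cite{GM} is $\{1,2,5,10,20,30,50,75,100\}$. Every value but the first is supercritical in Theorem~\ref{thm:main}, and also in Theorem~\ref{thm:cap} for an even split. This does not contradict the simulations of \cite{GM}, which use $d=100<n$ and short Markov chains. Our theorems concern the exact posterior, built on global maximizers and i.i.d.\ data. They do not cover empirical standardization, nor the estimator with bounded parameters in the second theorem of \cite{GM}.

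\subsubsection*{The vote over splits}

Below $\lambda^*$, a single draw equals $S^*$ with limiting probability $(1-\rho)^{s^*+1}<1$. The majority vote proposed in \cite{GM} repairs this. Take a fixed number, at least three, of splits, and draw one support for each, independently given the data. By Theorem~\ref{thm:cap}, each draw contains $S^*$ w.h.p.\ and has $O_\P(1)$ false variables. The bound on inclusion probabilities shows that w.h.p.\ no false variable appears twice. The vote therefore returns $S^*$ w.h.p.

\subsubsection*{A heavier penalty}

In the setting of Theorem~\ref{thm:main}, take $\pi_{\rm supp}(S)\propto e^{-|S|}\binom d{|S|}^{-a}$ with $a>1$. The critical fixed temperature is then $a$. If $1\le\lambda<a$, the proof of Theorem~\ref{thm:oracle} with $\delta=\min(1/2,1-\lambda/a)$ gives the oracle inequality without its last term. If $\lambda>a$, apply Theorem~\ref{thm:shell} with $(1-\eps)(\lambda-1)>a-1$ and $s$ a small multiple of $d$. This gives $\ln Z_\lambda\ge cd$, and the proof of part~3 of Theorem~\ref{thm:main} continues unchanged.

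\section{Proofs}
\label{sec:proofs}

We write $N=n_2$ and $d'=d-s^*$, and $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C>0$ may change from line to line. They never depend on $n$, $d$ or $s$.

\subsection{Some preliminary tools}

Let $Y=Y_S$ be the $N\times|S|$ matrix of the estimation sample on $S$, with rows $Y_i$ and columns $y_j$. We use the variational form of the EM algorithm \cite{Hathaway}. The log-likelihood of $Y$ is the maximum of
\[
\sum_{i,l}t_{il}\ln\Big(t_{il}^{-1}p_l\prod_{j\in S}\phi(Y_{ij}|\mu_{lj},\sigma_j^2)\Big)
\]
over stochastic $N\times K$ matrices $t$, and it is reached at the conditional probabilities of the labels. Let $t_l$ be the columns of $t$, let $N_l=\sum_it_{il}$ and $M=\sum_lt_lt_l^\top/N_l$, omitting empty components. For a given $t$, the best parameters are
\begin{equation}
\label{eq:em}
p_l=\frac{N_l}N,\qquad\mu_l=\frac{Y^\top t_l}{N_l},\qquad
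\sigma_j^2=\frac1N\sum_{i,l}t_{il}(Y_{ij}-\mu_{lj})^2=\frac{\|y_j\|^2-y_j^\top My_j}N .
\end{equation}
Hence a maximum likelihood estimator satisfies \eqref{eq:em} with its own conditional probabilities $t$, and these maximize $F(t)-J(t)$, where
\begin{equation}
\label{eq:profile}
F(t)=-\frac N2\sum_{j\in S}\ln\Big(1-\frac{y_j^\top My_j}{\|y_j\|^2}\Big),\qquad
J(t)=\sum_{i,l}t_{il}\ln\frac{t_{il}}{p_l}\in[0,N\ln K].
\end{equation}
The matrix $M$ is stochastic and positive semidefinite, of rank at most $K$. Thus $0\preceq M\preceq I$ and $\tr M\le K$.

Let $\sigma_{\min}(Y)=\min_{\|w\|=1}\|Y^\top w\|$. For an $N\times u$ standard Gaussian matrix with $u\ge N+4$, \cite[Proposition~10.4]{HMT} states that $\P\{\sigma_{\min}\le(u-N+1)/(ex\sqrt u)\}\le x^{-(u-N+1)}$ for $x\ge1$. So, for a set $U$ of $u\ge2N\ge8$ noise variables and $0<2e\kappa\le1$,
\begin{equation}
\label{eq:smin}
\P\big(\sigma_{\min}(Y_U)\le\kappa\sqrt u\big)\le(2e\kappa)^{u/2}.
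\end{equation}

\begin{Lemma}
\label{lem:far}
Let $U=S\setminus S^*$ and $\Delta=\sigma_{\min}(Y_U)/\sqrt N$. If $\Delta\ge4$, then $\cH^2(f^*,f_{\hat\theta(K,S)})\ge1-2\Delta^{-1/4}$ for every $K$.
\end{Lemma}

\begin{proof}
A probability vector in $\R^N$ has norm at least $N^{-1/2}$. So the convex hull of the rows of $Y_U$ is at distance at least $\Delta$ from the origin. By \eqref{eq:em} it contains the fitted means restricted to $U$. Hence there is a unit vector $w$, supported on $U$, with $\langle w,\mu_l\rangle\ge\Delta$ for all $l$.

Let $A=\{x:|\langle w,x\rangle|\le\sqrt\Delta\}$. Under $f^*$, its complement has mass at most $1/\Delta$. Whatever its variance, a Gaussian density is at most $1/(4z)$ at distance $z$ from its mean. As $\Delta-\sqrt\Delta\ge\Delta/2$, the fit gives $A$ a mass at most $\Delta^{-1/2}$. We conclude by the Cauchy--Schwarz inequality on $A$ and on its complement.
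\end{proof}

\begin{Lemma}
\label{lem:sym}
Let $a_1,\dots,a_{d'}\ge0$ and $\cE_u=\binom{d'}u^{-1}\sum_{|U|=u}\prod_{j\in U}a_j$. For $0\le u<d'$ and $H>0$,
\[
\frac{\sum_j\min(a_j,H)-uH}{d'}\,\cE_u\ \le\ \cE_{u+1}\ \le\ \frac{\sum_ja_j}{d'-u}\,\cE_u .
\]
\end{Lemma}

\begin{proof}
Use $\cE_{u+1}=\binom{d'}u^{-1}\sum_{|U|=u}\big(\prod_{j\in U}a_j\big)\frac1{d'-u}\sum_{j\notin U}a_j$ and bound the inner sum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Put $\gamma=(1-\delta)/\lambda$, $\Xi=\sum_\eta\pi(\eta)^\gamma$ and $\pi'=\pi^\gamma/\Xi$. Since $f^{1-\delta}g^\delta\le(1-2\delta)f+2\delta\sqrt{fg}$, the function
\[
G(\eta)=(1-\delta)\ell(\eta)+2\delta n_1\cH^2(f^*,f_{\hat\theta(\eta)})
\]
satisfies $\E_{\bbX_1}e^{G(\eta)}\le1$. The duality inequality $\E_{\hat\pi_\lambda}G\le\cK(\hat\pi_\lambda,\pi')+\ln\E_{\pi'}e^G$ and Jensen's inequality give $\E_{\bbX_1}\E_{\hat\pi_\lambda}G\le\E_{\bbX_1}\cK(\hat\pi_\lambda,\pi')$. The entropy of $\hat\pi_\lambda$ is nonnegative, so
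\[
\cK(\hat\pi_\lambda,\pi')\le\gamma\cK(\hat\pi_\lambda,\pi)+\ln\Xi=(1-\delta)\E_{\hat\pi_\lambda}\ell-\gamma\ln Z_\lambda+\ln\Xi .
\]
Using $Z_\lambda\ge\pi(\eta)e^{\lambda\ell(\eta)}$, we get for each $\eta$
\[
2\delta n_1\E_{\bbX_1}\E_{\hat\pi_\lambda}\cH^2\le n_1\cK(f^*,f_{\hat\theta(\eta)})+\ln(1/\pi(\eta))+\ln\Xi .
\]
Finally, let $z=\gamma/(1-\gamma)=(1-\delta)/(\lambda-1+\delta)$. As $\binom dse^{-zs}\le(1+e^{-z})^d$,
\[
\Xi\le n\sum_{s=0}^d\Big\{\binom dse^{-zs}\Big\}^{1-\gamma}\le n(d+1)\exp(de^{-z}),
\]
which ends the proof. \qed

\subsection{Proof of Theorem~\ref{thm:shell}}

For the upper bound, note that $\E\cM_1(K,s)=1$ and
\begin{equation}
\label{eq:power}
\cM_\lambda(K,s)\le\binom ds^{\lambda-1}\cM_1(K,s)^\lambda ,
\end{equation}
and use Markov's inequality.

For the lower bound, we first identify the global maximizer of the likelihood on certain matrices. Put $k=K-1$ and label the components $0,\dots,k$. Call $y\in\R^N$ \emph{regular} if
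\[
\|y\|_\infty\le N^{1/4},\qquad\Big|\sum_iy_i\Big|\le N^{3/4},\qquad\big|\|y\|^2-N\big|\le N^{3/4},
\]
and no interval of length $1/K$ contains more than $N/(2K)$ of its coordinates. Define
\[
\nu_l(y)=y_l\quad(1\le l\le k),\qquad\nu_0(y)=\frac1{N-k}\sum_{i>k}y_i,\qquad v(y)=\frac1N\sum_{i>k}(y_i-\nu_0(y))^2 .
\]
These are the means and the variance given by \eqref{eq:em} for the partition $t^0$ that puts row $i\le k$ alone in component $i$ and all other rows in component $0$. Let $e_1,\dots,e_N$ be the canonical basis of $\R^N$.

\begin{Lemma}
\label{lem:mle}
Let $\omega>0$ and $D=I+\omega\sum_{l=1}^ke_le_l^\top$. There is $\tau=\tau(K,\omega)>0$ such that the following holds when $N$ and $s/N$ are large enough. Let $Y$ be an $N\times s$ matrix with regular columns such that
\begin{equation}
\label{eq:good}
\|s^{-1}YY^\top-D\|\le\tau,\qquad\sup_{\|w\|=1}\sum_j\langle w,y_j\rangle^4\le\tau sN .
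\end{equation}
Then, up to labels, every maximum likelihood fit with $K$ components satisfies $p_0\ge1/2$, $p_l\ge1/(2N)$, and
\[
|\mu_{lj}-\nu_l(y_j)|+|\sigma_j^2-v(y_j)|\le e^{-s/4}\quad\text{for all }l,j .
\]
\end{Lemma}

\begin{proof}
In this proof, constants depend only on $K$ and $\omega$. By regularity, at least half of the entries of a column are at distance at least $1/(2K)$ from any $K$ given points. So the variances in \eqref{eq:em} are at least $1/(8K^2)$, for every $t$. The arguments of the logarithms in \eqref{eq:profile} are thus bounded away from zero, and with $q_j=y_j^\top My_j$,
\[
2F(t)=\big(1+O(N^{-1/4})\big)\sum_jq_j+O\Big(\frac1N\sum_jq_j^2\Big).
\]
By \eqref{eq:good} and the spectral decomposition of $M$, we have $|\sum_jq_j-s\tr(MD)|\le K\tau s$ and $\sum_jq_j^2\le K^2\tau sN$. Therefore, uniformly in $t$,
\[
\frac2s\big(F(t)-J(t)\big)=\tr M+\omega\sum_{i\le k}M_{ii}+O(\tau).
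\]
At $t^0$ the main term is $K+\omega k$. Since $\tr M\le K$, a maximizer $t$ satisfies
\[
1-M_{ii}=\sum_lt_{il}\Big(1-\frac{t_{il}}{N_l}\Big)\le C\tau\qquad(i\le k).
\]
For each $i\le k$, choose a label $l$ with $t_{il}\ge1/K$. Then $t_{il}/N_l\ge1-C\tau>1/2$ if $\tau$ is small. These labels are therefore distinct, and we rename them so that $l=i$. Put $w_l=t_l/N_l$. For $1\le l\le k$ we have $1/K\le N_l\le2$ and $\|w_l-e_l\|\le C\tau$. Also $N_0\ge N-2k$ and $\|w_0\|^2\le1/N_0$.

Regularity now gives $p_l\mu_{lj}^2\le2N^{-1/2}$ for $l\ge1$, and $|\mu_{0j}|\le CN^{-1/4}$. Since $\sigma_j^2=\|y_j\|^2/N-\sum_lp_l\mu_{lj}^2$, we get $\max_j|\sigma_j^2-1|\le CN^{-1/4}$. As $Y_i-\mu_l=Y^\top(e_i-w_l)$, it follows, with the convention $e_0=0$, that
\[
\frac1s\sum_j\frac{(Y_{ij}-\mu_{lj})^2}{\sigma_j^2}=(e_i-e_l)^\top D(e_i-e_l)+O(\tau).
\]
For each $i$, the main term is smallest at the label given by $t^0$, with a gap of at least $1$. All weights are at least $1/(KN)$, and $t$ is the matrix of conditional probabilities. So every other label has $t_{il}\le KNe^{-(1-C\tau)s/2}\le e^{-s/3}$ if $\tau$ is small. Inserting this in \eqref{eq:em}, and using $s\ge N$, proves the lemma.
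\end{proof}

The rest of the proof is a change of measure with truncation, in the spirit of the analysis of the random energy model \cite{Derrida}. Lemma~\ref{lem:mle} lets us carry it out one variable at a time.

\medskip\noindent\emph{Step 1: a tilted law for one variable.} Put $\gamma=\eps/12$. We choose a bounded radial probability density $h_0$ with respect to $N(0,I_k)$, supported on $\{z:|\,\|z\|^2/k-1|\le\gamma\}$, whose covariance is $(1+\omega)I_k$ with $\omega>0$. For any $k$, one can take $h_0(z)\propto\ind\{k\le\|z\|^2\le(1+\gamma)k\}$. For large $k$, we take instead
\[
h_0(z)\propto\|z\|^2\,\ind\{|\,\|z\|^2/k-1|\le\gamma\}.
\]
Indeed, the truncation changes the moments $k$ and $k(k+2)$ of the $\chi^2_k$ law by amounts that are exponentially small in $k$. So $\omega>0$ and $h_0\le e^{2\gamma}$ once $k$ exceeds a constant depending on $\eps$. In both cases, put $\beta_0=\ln\|h_0\|_\infty$.

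Let $b$ be the largest integer such that $L=kb/2$ satisfies $(1+3\gamma)L\le\ln(d/s)$. We can make $L$ as large as we wish by taking $\alpha$ small, and $kb\le2\ln d\le n_1$. Fix labels $z_1,\dots,z_{n_1}$ in which each of $1,\dots,k$ occurs $b$ times, the others being $0$. The data on one noise variable form a standard Gaussian vector $\xi=(y,x)\in\R^N\times\R^{n_1}$. Define
\[
T(\xi)=\sum_{i=1}^{n_1}\ln\frac{\phi(x_i|\nu_{z_i}(y),v(y))}{\phi(x_i)},\qquad h(\xi)=h_0(y_1,\dots,y_k)\,e^{T(\xi)} .
\]
Then $h$ is the density of a probability $Q$ with respect to $N(0,I_n)$. Under $Q$, the vector $y$ is centered with covariance $D$. It is sub-Gaussian with a constant depending only on $k$, and its law does not depend on $b$.

\medskip\noindent\emph{Step 2: the matrix condition under $Q$.} Take $\tau$ from Lemma~\ref{lem:mle}. For a unit vector $w$, the variables $\langle w,y\rangle^2$ and
\[
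N^{-1}\langle w,y\rangle^4\,\ind\{y\text{ regular}\}\le2\langle w,y\rangle^2
\]
are sub-exponential, with means $w^\top Dw$ and $O(1/N)$. Both suprema in \eqref{eq:good} are at most four times the corresponding maxima over a $1/4$-net of the sphere, which has at most $9^N$ points. (For the second one, its fourth root is a seminorm in $w$.) Since $s/N\to\infty$, Bernstein's inequality and a union bound give, for large $n$,
\begin{equation}
\label{eq:bad}
Q^{\otimes s}\big(\text{all columns are regular and \eqref{eq:good} fails}\big)\le e^{-2c_0s},
\end{equation}
where $c_0>0$ depends only on $K$ and $\eps$. Fix $\delta>0$ such that $1-4\delta>e^{-\min(c_0,\gamma)}$.

\medskip\noindent\emph{Step 3: truncation.} Under $Q$ we have $x_i=\nu_{z_i}+\sqrt v\,g_i$, where the $g_i$ are standard Gaussian and independent of $y$. Hence
\[
T=\frac b2\sum_{l=1}^ky_l^2+\frac{n_1-kb}2\nu_0^2+\sqrt v\sum_i\nu_{z_i}g_i+\frac{v-1}2\sum_i(g_i^2-1)+\frac{n_1}2(v-1-\ln v).
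\]
The first term is within $\gamma L$ of $L$. Since $\nu_0$ and $v-1$ are $O_\P(n^{-1/2})$, the third term is $O_\P(\sqrt L)$ and the others are $O_\P(1)$, uniformly in $b$. Also, $y$ is regular w.h.p., by the Glivenko--Cantelli theorem and $\|\phi\|_\infty<1/2$. So the set
\[
E=\{\xi:\ y\text{ is regular},\ \|x\|_\infty\le n,\ |T(\xi)-L|\le2\gamma L\}
\]
has $Q(E)\ge1-2\delta$ when $\alpha$ is small and $n$ is large. On $E$ we have $h\le H:=e^{\beta_0+(1+2\gamma)L}$. Decreasing $\alpha$, we ensure that $sH/d'\le2e^{\beta_0-\gamma L}\le\delta$.

\medskip\noindent\emph{Step 4: back to the true law.} For $j\notin S^*$, let $\xi_j$ be the data on variable $j$, and $a_j=h(\xi_j)\ind_E(\xi_j)$. The average of the $a_j$ has mean $Q(E)$ and variance at most $H/d'\le\delta/s$. So it exceeds $1-3\delta$ w.h.p., and then Lemma~\ref{lem:sym} gives $\cE_s\ge(1-4\delta)^s$.

By \eqref{eq:bad}, the sets $U$ for which $Y_U$ violates \eqref{eq:good} contribute at most $e^{-2c_0s}$ to $\cE_s$ in expectation, hence at most $e^{-c_0s}$ w.h.p. Call a set $U$ of $s$ noise variables \emph{good} if $Y_U$ satisfies \eqref{eq:good} and $\xi_j\in E$ for all $j\in U$. By the choice of $\delta$, w.h.p.,
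\begin{equation}
\label{eq:goodsum}
\binom{d'}s^{-1}\sum_{U\text{ good}}\ \prod_{j\in U}h(\xi_j)\ge\tfrac12e^{-\gamma s}.
\end{equation}

\medskip\noindent\emph{Step 5: the held-out likelihood.} Let $U$ be good. We bound the fitted mixture at the $i$-th point of $\bbX_1$ from below by its component $z_i$. By Lemma~\ref{lem:mle}, the weights cost at most $n_1\ln2+kb\ln(2N)=O(n)$. Replacing the fitted parameters by $\nu_l(y_j)$ and $v(y_j)$ costs $O(sn^3e^{-s/4})=o(1)$. The variables in $S^*$ contribute $\sum_{X_i\in\bbX_1}\ln\{\prod_{j\in S^*}\phi(X_{ij})/f_0(X_{i,S^*})\}$, which does not depend on $U$ and exceeds $-Cn$ w.h.p. Thus, w.h.p., every good $U$ satisfies
\[
\ell(K,U)\ge\sum_{j\in U}T(\xi_j)-Cn .
\]
On $E$ we have $e^{\lambda T}\ge h\exp\{(\lambda-1)(1-2\gamma)L-\beta_0\}$. Moreover $\binom{d'}s/\binom ds\ge4^{-s^*}$ if $\alpha\le1/2$. With \eqref{eq:goodsum}, this gives for all $\lambda\ge1$
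\[
\ln\cM_\lambda(K,s)\ge(\lambda-1)\big\{(1-2\gamma)Ls-Cn\big\}-(\beta_0+\gamma)s-Cn .
\]
Since $(1-2\gamma)/(1+3\gamma)>1-\eps/2$, we have $(1-2\gamma)L\ge(1-\eps/2)\ln(ed/s)$ for small $\alpha$. As $n=o(s)$ and $\ln\binom ds\le s\ln(ed/s)$, the lower bound holds with $\beta=\beta_0+2\gamma$. For large $K$, this is at most $4\gamma\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part 1.} Choose $\eps>0$ with $\limsup c_n+\eps<1$, and apply Theorem~\ref{thm:oracle} with $\delta=\eps/\ln(d/n)$ and $\eta=(K^*,S^*)$. For some $c>0$ and large $n$, the exponential term satisfies
\[
\frac d{\delta n}\exp\Big(-\frac{1-\delta}{\lambda-1+\delta}\Big)\le\frac{\ln(d/n)}\eps\Big(\frac dn\Big)^{-c}\longrightarrow0 .
\]
The fit $\hat\theta(K^*,S^*)$ is the maximum likelihood estimator of a fixed, regular and well specified model, so its Kullback loss is $O_\P(\ln n/n)$. (This classical fact also follows from Step~1 of Section~\ref{sec:cap}, with no noise variable and $\Lambda=\ln n$.) Since $\ln(1/\pi(K^*,S^*))=O(\ln d)$, the other terms are $O_\P((\ln d)^2/n)$. As $\cH^2\le1$, we get $\cR_\lambda\to0$.

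\medskip
For parts 2 and 3, by passing to subsequences, it is enough to treat the cases $\lambda\to1$ and $\lambda\ge\lambda_0>1$. Let $W_s$ be the contribution to $Z_\lambda$ of the supports of size $s$, and $R=n^2(d+1)$. With probability at least $1-1/n$, we have $\cM_1(K,s)\le R$ for all $K$ and $s$. Then \eqref{eq:power} gives
\begin{equation}
\label{eq:W}
\ln W_s\le\lambda\ln R+(\lambda-1)s\ln(ed/s)-s .
\end{equation}

\medskip\noindent\emph{The case $\lambda\to1$.} Take $\eps\le1/8$ with $1+5\eps<\liminf c_n$. Put $s(x)=de^{-x/(\lambda-1)}=n(d/n)^{1-x/c_n}$, and
\[
s_0=\lfloor s(1+4\eps)\rfloor,\qquad s_1=s(1+5\eps).
\]
Then $n=o(s_1)$, $s_1=o(s_0)$ and $s_0=o(d)$. Apply Theorem~\ref{thm:shell} at $s_0$, with $K$ fixed and large enough for $\beta=\eps$. Since $\ln\binom d{s_0}\ge s_0\ln(d/s_0)$, we get w.h.p.
\[
\ln Z_\lambda\ge\{(1-\eps)(1+4\eps)-\eps-1\}s_0-O(1)\ge\eps s_0 .
\]
For large $n$ we have $(\lambda-1)\ln(ed/s_1)=\lambda+5\eps\le2$. So \eqref{eq:W} gives $\ln W_s\le2\ln R+2s_1$ for $s\le s_1$, and $\ln W_s\le2\ln R$ for $s\ge e\,s(1)$. Both bounds are $o(s_0)$, as is $\ln d$. Hence the posterior concentrates on $s_1\le|S|\le e\,s(1)$, which is the claim on $|S|$.

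Choose $\kappa$ with $2e\kappa=e^{-4}$. Call $S$ \emph{exceptional} if $\sigma_{\min}(Y_U)\le\kappa\sqrt{|U|}$, where $U=S\setminus S^*$. This event depends only on $\bbX_2$, and by \eqref{eq:smin} it has probability at most $e^{-|S|}$ when $|S|\ge s_1$. As $\E_{\bbX_1}e^{\ell(\eta)}=1$, w.h.p.\ the exceptional supports contribute at most $Re^{-s}$ to $\cM_1(K,s)$, for all $K$ and all $s\ge s_1$. Arguing as in \eqref{eq:power}, their contribution to $W_s$ is at most
\[
e^{-s}\binom ds^{\lambda-1}(Re^{-s})^\lambda\le R^2 .
\]
So the posterior concentrates on non-exceptional supports of size at least $s_1$. Lemma~\ref{lem:far} applies to them with $\Delta\ge\kappa\sqrt{(s_1-s^*)/N}\to\infty$, and $\cR_\lambda\to1$.

\medskip\noindent\emph{The case $\lambda\ge\lambda_0>1$.} Apply Theorem~\ref{thm:shell} with any fixed $K\ge2$ charged by the prior, $\eps=1/2$ and $s=\lfloor\alpha'd\rfloor$. Here $\alpha'\le\alpha$ is so small that $(\lambda_0-1)\ln(1/\alpha')\ge4(\beta+2)$. Then w.h.p.
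\[
\ln Z_\lambda\ge\tfrac14(\lambda-1)\ln\binom ds\ge c(\lambda-1)d .
\]
Comparing with \eqref{eq:W}, the posterior concentrates on $|S|\ge c_1d$ for some $c_1>0$. Now use \eqref{eq:smin} with a small $\kappa$, and a union bound over the $2^d$ supports. W.h.p., all $S$ with $|S|\ge c_1d$ satisfy $\sigma_{\min}(Y_U)^2\ge c_2d$, where $U=S\setminus S^*$ and $c_2>0$. Lemma~\ref{lem:far} gives $\cR_\lambda\to1$.

It remains to treat the averaged density. Let $Y$ be the matrix of all the noise variables, so that $\|Y\|^2\le4d$ w.h.p. Let $\bar y$ be its mean row, extended by zero on $S^*$. Then $\|\bar y\|^2\le4d/N$. For a fit with $|S|\ge c_1d$, put $\psi_l=\langle\bar y,\mu_l\rangle$, where $\mu_l$ vanishes outside $S$. By \eqref{eq:em} and Jensen's inequality,
\[
\sum_lp_l\psi_l=\|\bar y_U\|^2\ge\frac{c_2d}N,\qquad\sum_lp_l\psi_l^2\le\frac{\|Y_U\bar y_U\|^2}N\le\frac{16d^2}{N^2}.
\]
By the Cauchy--Schwarz inequality, the components with $\psi_l\ge c_2d/(2N)$ have total weight at least $c_2^2/64$. So every such fit gives mass at least $c_2^2/128$ to the half-space $\{x:\langle\bar y,x\rangle\ge c_2d/(2N)\}$. This half-space does not depend on $\eta$, and its mass under $f^*$ is $O(N/d)$. The averaged density thus stays away from $f^*$ in total variation, hence in Hellinger distance. \qed

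\subsection{Proof of Theorem~\ref{thm:cap}}
\label{sec:cap}

Put $K=K^*$, $\Lambda=\bar s\ln(nd)$ and $r_n=n_1/n_2$, and drop $K$ from the notation. For $S\supset S^*$, let $\theta^*$ be the true parameter, with the weights described by $p_1,\dots,p_{K-1}$. It consists of one block for $f_0$, and of one block $(\mu_{1j},\dots,\mu_{Kj},\sigma_j^2)$ for each $j\in S\setminus S^*$. Let $t^*(x)\in\R^K$ be the true conditional probabilities of the labels, which depend only on $x_{S^*}$. The score of block $j$ at $\theta^*$ is
\[
\big(t^*(x)\,x_j,\ (x_j^2-1)/2\big).
\]
So the Fisher information $\cI$ is block diagonal, and each noise block equals $\diag(\E t^*t^{*\top},1/2)$. All blocks are nonsingular, because exponentials of distinct linear forms are linearly independent over the polynomials.

Let $A$ and $B$ be the scores of $\bbX_1$ and $\bbX_2$, multiplied by $(n_1\cI)^{-1/2}$ and $(n_2\cI)^{-1/2}$. Their blocks $\zeta_j=(A_j,B_j)$ do not depend on $S$. Given the data on $S^*$, the $\zeta_j$ with $j\notin S^*$ are i.i.d., and
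\[
\langle w,\zeta_j\rangle=\sum_i\{\alpha_iX_{ij}+\beta_i(X_{ij}^2-1)\}.
\]
Here $|\beta_i|\le C\|w\|/\sqrt n$, and $\sum_i(\alpha_i^2+2\beta_i^2)=(1+o_\P(1))\|w\|^2$ by the law of large numbers. For $g\sim N(0,1)$ and $\beta<1/2$,
\[
\ln\E e^{\alpha g+\beta(g^2-1)}=\frac{\alpha^2}{2(1-2\beta)}-\beta-\frac12\ln(1-2\beta).
\]
Hence, conditionally on the data on $S^*$,
\begin{equation}
\label{eq:mgf}
\ln\E e^{\langle w,\zeta_j\rangle}=(1+o_\P(1))\|w\|^2/2\quad\text{uniformly in }\|w\|\le n^{1/4}.
\end{equation}
In particular $\max_j\|\zeta_j\|\le C\sqrt{\ln(nd)}$ w.h.p., so that $\|A\|+\|B\|\le C\sqrt\Lambda$ for all allowed $S$.

\medskip\noindent\emph{Step 1: localization.} W.h.p., all entries of the data are at most $C\sqrt{\ln(nd)}$ in absolute value. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ no interval of a small fixed length contains more than $N/(2K)$ entries of any column of $\bbX_2$. By \eqref{eq:em}, all fits then satisfy $|\mu_{lj}|\le n$ and $c\le\sigma_j^2\le n$.

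Round the means and variances to multiples of $n^{-10}$. Replace the weights by multiples of $n^{-10}$ that sum to one and are at least $(1-n^{-5})p_l$. The resulting $\theta'$ satisfies $\|\theta'-\hat\theta(S)\|_\infty\le1/n$ and loses at most $1$ in log-likelihood. So, for $S\supset S^*$, its likelihood ratio to $f^*$ on $\bbX_2$ is at least $1/e$. For a fixed $\theta'$, this event has probability at most $\exp\{1/2-N\cH^2(f^*,f_{\theta'})\}$, by Markov's inequality for the square root of the ratio. There are at most $e^{C\Lambda}$ pairs $(S,\theta')$. Thus w.h.p.\ $\cH^2(f^*,f_{\theta'})\le C\Lambda/n$ for all allowed $S\supset S^*$.

The same bound holds for the marginals on $S^*\cup\{j\}$, which belong to one fixed finite-dimensional model. In this model, convergence to the true density forces the variances to be bounded and the mixing measures to be tight. Finite Gaussian mixtures are identifiable \cite{YS}, and the truth has exactly $K$ components, so the parameters converge up to labels. Since the information is nonsingular, their error is then at most $C\cH$. The labels are determined by the means on $S^*$, so they do not depend on $j$. Therefore, w.h.p., for all allowed $S\supset S^*$,
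\begin{equation}
\label{eq:box}
\|\hat\theta(S)-\theta^*\|_\infty\le C\sqrt{\Lambda/n}.
\end{equation}

\medskip\noindent\emph{Step 2: an additive expansion.} In the box \eqref{eq:box}, we have $\|\theta-\theta^*\|_1\le C\Lambda^{3/2}/\sqrt n$. The function $\ln f_\theta(x)$ is the logarithm of a sum of $K$ exponentials, whose exponents have partial derivatives of orders one to three bounded by $C(1+\|x\|_\infty)^2$. Its own partial derivatives of these orders are thus at most $C(1+\|x\|_\infty)^6$, which is $O(\Lambda^3)$ on the data.

At $\theta^*$, the second derivatives form a family of $O(d^2)$ functions that does not depend on $S$. Hoeffding's inequality, after truncation of the entries at $C\sqrt{\ln(nd)}$, shows that w.h.p.\ their empirical means are within $C\Lambda^{7/2}/\sqrt n$ of the entries of $-\cI$. The error of the quadratic expansion is therefore $O(\Lambda^{15/2}/\sqrt n)=O(n^{-1/8})$, uniformly in the box and in $S$. With $w=(n_2\cI)^{1/2}(\theta-\theta^*)$, the log-likelihood ratios of $\bbX_2$ and $\bbX_1$ are, up to this error,
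\[
\langle B,w\rangle-\tfrac12\|w\|^2\qquad\text{and}\qquad\sqrt{r_n}\langle A,w\rangle-\tfrac{r_n}2\|w\|^2 .
\]
The point $w=B$ lies in the box if $C$ is large, so the maximizer satisfies $\|\hat w-B\|\le Cn^{-1/16}$. As $\sqrt\Lambda\,n^{-1/16}\to0$, we obtain $\ell(S^*)=O_\P(1)$ and, uniformly over sets $U$ of at most $\bar s-s^*$ noise variables,
\begin{equation}
\label{eq:add}
\ell(S^*\cup U)=\ell(S^*)+\sum_{j\in U}T_j+o_\P(1),\qquad T_j=\sqrt{r_n}\langle A_j,B_j\rangle-\frac{r_n}2\|B_j\|^2 .
\end{equation}

If $S\not\supset S^*$, the fit has an $N(0,1)$ marginal on a variable of $S^*$. Then $\cH^2(f^*,f_{\hat\theta(S)})\ge c$, and $\E e^{\ell(S)/2}\le e^{-cn_1}$. By a union bound, w.h.p.\ all these supports have $\ell(S)\le-cn_1$. Their total weight is negligible compared with that of $S^*$.

\medskip\noindent\emph{Step 3: the mean weight of a noise variable.} Put $a_j=e^{\lambda T_j}$. By \eqref{eq:mgf}, the conditional law of $\zeta_j$ tends to that of a pair $(G,G')$ of independent $N(0,I_{K+1})$ vectors. The limit $a$ of $a_j$ satisfies
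\[
\E a=\E\exp\big\{\lambda\sqrt r\langle G,G'\rangle-\tfrac{\lambda r}2\|G'\|^2\big\}=\E\exp\big\{\tfrac r2\lambda(\lambda-1)\|G'\|^2\big\}=m(\lambda).
\]
For each $H$, the average of the $\min(a_j,H)$ tends in probability to $\E\min(a,H)$.

Suppose that $m(\lambda)<\infty$. Then $\lambda T_j\le(1/2-c)\|\zeta_j\|^2$ for some $c>0$ and large $n$. By \eqref{eq:mgf} and Chernoff's bound, a unit cube containing a point $w$ with $\|w\|\le n^{1/4}$ has conditional probability at most $\exp\{-(1-o_\P(1))\|w\|^2/2+C\|w\|\}$. Summing over cubes, the variables $a_j\ind\{\|\zeta_j\|\le n^{1/4}\}$ have w.h.p.\ a bounded conditional moment of some order larger than one. W.h.p.\ the truncation affects no $j$. So $\sum_ja_j/d'\to m(\lambda)$ and $\max_ja_j/d'\to0$ in probability.

Since $\bar s=o(d)$, Lemma~\ref{lem:sym} now shows, whether $m(\lambda)$ is finite or not, that
\begin{equation}
\label{eq:ratio}
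\cE_{u+1}/\cE_u\longrightarrow m(\lambda)\quad\text{in probability, uniformly in }u\le\bar s .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} We have $\binom{d'}u/\binom d{s^*+u}=\binom{s^*+u}u/\binom d{s^*}$. By \eqref{eq:add}, the posterior mass of the supports $S^*\cup U$ with $|U|=u$ is therefore proportional to
\[
(1+o_\P(1))\binom{s^*+u}ue^{-u}\cE_u,\qquad0\le u\le\bar s-s^* .
\]
If $m(\lambda)>e$, then by \eqref{eq:ratio} the ratios of consecutive terms w.h.p.\ all exceed a constant larger than one. This proves part~2.

If $m(\lambda)<e$, the terms converge to $\binom{s^*+u}u\rho^u$ and are w.h.p.\ dominated by a summable sequence. The limits sum to $(1-\rho)^{-s^*-1}$, which gives the negative binomial law. Finally, given $|U|=u$, the posterior probability that $j\in U$ is at most
\[
(1+o_\P(1))\frac{u\,a_j}{d'-u+1}\,\frac{\cE_{u-1}}{\cE_u}.
\]
For each $u$ this tends to zero uniformly in $j$, and the law of $u$ is tight. This proves part~1. \qed

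\end{document}
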